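# Can knowing less make it noisier? The variance of counterfactual contribution analysis over whole episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Contribution Analysis (COCOA) [1] estimates policy gradients by conditioning each action on an encoding of the rewarding outcome. When a single decision is trained, coarser encodings give lower variance, so the reward is the best encoding and REINFORCE is the worst estimator. We ask which variances a chain of encodings can have when all $T$ decisions of an episode are trained. For terminal rewards and ground-truth coefficients, we give three answers. First, in every deterministic environment with a sufficiently expressive policy, the ordering is *reversed* along the natural gradient. Second, in win/lose games the largest possible ratio between the second moments of COCOA and REINFORCE is an explicit number $c_T$, with $c_2=4/3$, $c_3=25/16$ and $4-c_T\sim4(2\pi/T)^{2/3}$. It is attained by the reward encoding itself. Third, as the horizon grows, this ceiling is the only constraint: along a chain of ever finer encodings, the variances relative to REINFORCE can approach any sequence in $[0,4]$. The number $c_T$ is also the best constant in an $L^2$ inequality for $T$-step martingales in an enlarged filtration.

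## 1 Introduction

An agent that is rewarded at the end of a long episode has to work out which of its actions mattered. Hindsight Credit Assignment (HCA) [2] does so by asking how likely each action was, given the state that was eventually reached. Meulemans et al. [1] observed that states reveal too much about past actions, and replaced them with encodings that need only predict the reward. Hindsight models are now also used to train language-model agents on terminal rewards [4].

The case for coarse encodings rests on Theorem 3 of [1], which orders the covariance matrices of the estimators by the information in the encoding. That theorem concerns one reward and one trained decision. For whole episodes, its authors support the ordering with experiments. The missing ingredient is the covariance between time steps. It also limits other variance comparisons for policy gradients [9, 10], and it is known to break the analogous ordering for importance sampling [8].

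Here, we determine how much this covariance can do. We keep the single reward and the exact coefficients, and only let the number of trained decisions grow. In a large class of environments, the ordering then reverses along the natural gradient (Theorem 2). In deterministic win/lose games with tabular policies, the reward encoding dominates REINFORCE only when at most one decision per trajectory matters (Corollary 3). We then compute the exact worst case at each horizon (Theorem 4), and show that every pattern of variances below the limiting ceiling occurs (Theorem 5). Related work is discussed in App. A, and the proofs are in App. B.

## 2 Background and notation

We consider a finite Markov decision process (MDP) with start state $s_0$, whose states include the time. The agent acts at times $t=0,\dots,T-1$. It then reaches a terminal state $S_T$, which offers no choice and pays the only reward, $R=r(S_T)$. Shorter episodes are padded with single-action states, and unreachable states are discarded. A *win/lose game* is such an MDP with $R\in\{-1,1\}$.

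The policy $\pi$ is differentiable in $\theta$ and gives every available action positive probability. Its value functions are $V^\pi$ and $Q^\pi$. The score and the Fisher information are
$$\psi_t=\nabla_\theta\log\pi(A_t\mid S_t),\qquad F=\sum\nolimits_t\mathbb E[\psi_t\psi_t^\top].$$
We write $\mathbb V$ for covariance, $\preccurlyeq$ for the positive semi-definite order, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

**Definition 1 (Encoding).** An encoding is a function $U$ of $S_T$ from which $R$ can be recovered. We write $U\le U'$ if $U$ is a function of $U'$.

With a null symbol for non-terminal states, such encodings are fully predictive of the reward in the sense of [1]. The contribution coefficients are
$$w(s,a,u)=\frac{p^\pi(A_t=a\mid S_t=s,U=u)}{\pi(a\mid s)}-1,$$
and we always use their ground-truth values.

**Table 1: Unbiased policy gradient estimators for a terminal reward.**

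| Method | Estimator |
|---|---|
| REINFORCE [3] | $\hat\nabla^{\rm REINF}=R\sum_t\psi_t$ |
| COCOA | $\hat\nabla^U=R\sum_t\sum_a\nabla_\theta\pi(a\mid S_t)\,w(S_t,a,U)$ |
| COCOA-reward | $\hat\nabla^R$, the case $U=R$ |
| HCA+ | $\hat\nabla^S$, the case $U=S_T$ |

If only the first decision is trained, Theorem 3 of [1] gives, for $U\le U'$,
$$\mathbb V[\hat\nabla^R]\preccurlyeq\mathbb V[\hat\nabla^U]\preccurlyeq\mathbb V[\hat\nabla^{U'}]\preccurlyeq\mathbb V[\hat\nabla^S]\preccurlyeq\mathbb V[\hat\nabla^{\rm REINF}].\tag{1}$$

## 3 Contribution analysis over whole episodes

We first write COCOA as REINFORCE minus a martingale, and then use this form to compare encodings.

### 3.1 The hindsight martingale

Let $\mathcal F_t$ be the history up to and including $S_t$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(U)$ be the knowledge of an observer who is told the outcome in advance. For a direction $v$ in parameter space, put
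$$\phi_t=v^\top\psi_t,\qquad M=\sum_t\phi_t,\qquad C^U=\sum_t\mathbb E[\phi_t\mid\mathcal G_t],\qquad N^U=M-C^U.$$
Then $v^\top\hat\nabla^{\rm REINF}=RM$ and $\|M\|^2=v^\top Fv$.

**Lemma 1.** *We have $v^\top\hat\nabla^U=RC^U$, $\ \mathbb E[N^U\mid U]=0$, $\ \|N^U\|\le\|M\|$, and*
$$\|RN^U\|^2=\sum\nolimits_t\mathbb E\big[R^2\,\mathbb V[\phi_t\mid S_t,U]\big].$$

COCOA therefore subtracts the control variate $RN^U$ with a fixed coefficient of one. For a single decision, this is an orthogonal projection and can only help. For several decisions, $N^U$ can be uncorrelated with $M$, or even close to $-M$.

### 3.2 The ordering along the natural gradient

**Definition 2 (Compatible direction).** A direction $v$ is compatible if $v^\top\nabla_\theta\log\pi(a\mid s)=Q^\pi(s,a)-V^\pi(s)$ for all $s,a$.

This is the compatibility condition of [12]. It implies $Fv=\nabla_\theta V^\pi(s_0)$, so $v$ is a natural policy gradient [13]. For an estimator $\hat\nabla$ in Table 1, the scalar $v^\top\hat\nabla$ is the first-order gain in return from a natural gradient step computed with $\hat\nabla$. A tabular softmax policy always has a compatible direction, namely $v_{s,a}=Q^\pi(s,a)$.

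**Theorem 2.** *Let the transitions be deterministic and let $v$ be compatible. For every encoding $U$,*
$$\mathbb V[v^\top\hat\nabla^U]=\mathbb V[v^\top\hat\nabla^{\rm REINF}]+\sum_t\mathbb E\Big[R^2\,\mathbb V\big[Q^\pi(S_t,A_t)\mid S_t,U\big]\Big].\tag{2}$$
*Consequently, for $U\le U'$,*
$$\mathbb V[v^\top\hat\nabla^R]\ge\mathbb V[v^\top\hat\nabla^U]\ge\mathbb V[v^\top\hat\nabla^{U'}]\ge\mathbb V[v^\top\hat\nabla^S]\ge\mathbb V[v^\top\hat\nabla^{\rm REINF}].$$

**Why does averaging add noise?** In a deterministic environment, the advantages along a trajectory sum to $R-V^\pi(s_0)$. Given the reward, their fluctuations cancel, since an early mistake in a won game must be repaired later. COCOA averages the mistake away. It still credits the repair, however, because later coefficients are evaluated in the state that the mistake produced. A coarser encoding removes more of this cancellation.

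Call a state *consequential* if $Q^\pi(s,\cdot)$ is not constant.

**Corollary 3.** *In a deterministic win/lose game with a tabular softmax policy, $\mathbb V[\hat\nabla^R]\preccurlyeq\mathbb V[\hat\nabla^{\rm REINF}]$ holds if and only if every trajectory visits at most one consequential state.*

**The trace can hide the reversal.** If each parameter acts at only one time step, each coordinate of $\hat\nabla^U$ is a single conditional expectation. The argument of [1] then orders the diagonal entries of the covariance matrices, and hence their traces, as in (1). For tabular policies in deterministic environments, coarsening thus moves the total variance down and the variance along the natural gradient up.

### 3.3 The worst case at each horizon

REINFORCE can have zero variance in a direction where COCOA does not (Section 4.1). We therefore measure the excess variance in units of $F$. In a win/lose game, $F$ is exactly the second moment of REINFORCE.

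**Definition 3 (Horizon constant).** For $1\le k\le c\le4$, let
$$\Phi_c(k)=1+\Big(\sqrt c-\sqrt{c/k-1}\Big)^2.$$
The constant $c_T$ is the smallest $c\in[1,4]$ for which the sequence $k_1=1$, $k_{n+1}=\Phi_c(k_n)$ satisfies $k_1,\dots,k_T\le c$.

**Theorem 4.** *Let $T\ge1$.*

*(i) If $|R|\le1$, every encoding satisfies $\mathbb E[\hat\nabla^U(\hat\nabla^U)^\top]\preccurlyeq c_TF$. In a win/lose game, this is equivalent to*
$$\mathbb V[\hat\nabla^U]\preccurlyeq\mathbb V[\hat\nabla^{\rm REINF}]+(c_T-1)F.\tag{3}$$

*(ii) There is a deterministic win/lose game of horizon $T$, with two actions, one parameter and $F>0$, in which COCOA-reward attains equality in (3). In this game, $\mathbb V[\hat\nabla^R]\ge c_T\,\mathbb V[\hat\nabla^{\rm REINF}]$.*

*(iii) We have $c_1=1$, $c_2=4/3$, $c_3=25/16$ and $c_T<4$. As $T\to\infty$,*
$$c_T=4-(4+o(1))\,(2\pi/T)^{2/3}.$$

The bound $4F$ already follows from Lemma 1 and the triangle inequality. Theorem 4 identifies the exact constant, and shows that a one-bit reward is as bad as any encoding can be.

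### 3.4 The attainable variance profiles

Some weaker form of (1) might still survive. For instance, coarsening might cost at most a constant factor, or the best encoding might lie at one end of the chain. Neither is true.

**Theorem 5.** *Let $K\ge0$, $y\in[0,4]^{K+1}$ and $\varepsilon>0$. There is a win/lose game with one parameter, $F=1$, and encodings $R=U_0\le U_1\le\dots\le U_K=S_T$ such that*
$$\big|\mathbb V[\hat\nabla^{\rm REINF}]-1\big|<\varepsilon,\qquad\big|\mathbb V[\hat\nabla^{U_j}]-y_j\big|<\varepsilon\quad(0\le j\le K).$$
*No vector outside $[0,4]^{K+1}$ can be approximated in this way for every $\varepsilon$.*

The five estimators in (1) can therefore appear in any of their 120 orders. COCOA-reward can be nearly four times as noisy as REINFORCE while HCA+ is nearly noiseless. Since there is only one parameter, these are also statements about total variance.

### 3.5 Rewards at several time steps

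A ceiling persists in the general setting of [1]. There, rewards $R_k$ and possibly random outcomes $U_k$ occur at all times, and the coefficients sum over all future occurrences of an outcome. We recall the definitions in App. B.6.

**Proposition 6.** *In the absorbing MDP setting of [1], with finitely many states, actions and outcomes, let $U$ be fully predictive of the reward and let $\sum_k|R_k|\le1$. Then*
$$\mathbb V[\hat\nabla^U-\hat\nabla^{\rm REINF}]\preccurlyeq F\qquad\text{and}\qquad\mathbb V[\hat\nabla^U]\preccurlyeq9F.$$

We do not claim that the constant 9 is optimal.

## 4 Analysis of two simple environments

The games behind Theorems 4 and 5 are built for the purpose. The following calculations show that both the reversal and the factor four also appear in elementary problems.

### 4.1 Majority voting reverses the ordering

The agent casts three votes $A_t\in\{-1,1\}$. The state holds the running sum, and $R$ is the majority. Take the uniform tabular softmax policy and a compatible $v$. Then $V^\pi(s_0)=0$ and $v^\top\hat\nabla^{\rm REINF}=R^2=1$.

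The three action values along a trajectory are $A_0/2$, $(A_0+A_1)/2$ and $R$. Eq. (2) gives the following variances.

| Estimator | $t=0$ | $t=1$ | $t=2$ | Variance along $v$ |
|---|---|---|---|---|
| COCOA-reward | $3/16$ | $1/6$ | $0$ | $17/48$ |
| HCA+ | $1/6$ | $1/8$ | $0$ | $14/48$ |
| REINFORCE | $0$ | $0$ | $0$ | $0$ |

### 4.2 A discounted sum of actions approaches the factor four

Consider continuous actions, as in App. G of [1]. Let the $A_t\sim\mathcal N(\theta,1)$ be independent, and let the terminal reward be $R=\sum_{t<T}\gamma^tA_t$ with $0<\gamma<1$. At $\theta=0$, Gaussian conditioning gives
$$\mathbb E[A_t\mid\mathcal F_t,R]=\frac{1-\gamma^2}{1-\gamma^{2(T-t)}}\sum_{k=t}^{T-1}\gamma^{k-t}A_k.$$
Hence $C^R=\sum_k\alpha_kA_k$, where
$$(1+\gamma)(1-\gamma^{k+1})\le\alpha_k\le\frac{1+\gamma}{1-\gamma^{2(T-k)}}.$$
For fixed $\gamma$, it follows that $\|C^R\|^2=(1+\gamma)^2T+O(1)$, whereas $\|M\|^2=T$.

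Centered jointly Gaussian variables satisfy $\mathbb V[RX]=\|R\|^2\|X\|^2+\langle R,X\rangle^2$. Here $\|R\|\ge1$, and $\langle R,C^R\rangle=\langle R,M\rangle$ is bounded in $T$. Therefore
$$\lim_{T\to\infty}\frac{\mathbb V[\hat\nabla^R]}{\mathbb V[\hat\nabla^{\rm REINF}]}=(1+\gamma)^2.$$
Away from the end of the episode, each term keeps only about a fraction $1-\gamma^2$ of its variance. For $\gamma$ near one, the sum is nevertheless almost four times as noisy.

## 5 Discussion

Our results do not conflict with the theorems or experiments of [1]. The ordering (1) is correct for one decision. The experiments report the trace of the covariance, which can fall while the variance along the natural gradient rises. What fails is the extension of (1) to a general principle that less informative encodings are safer.

Even in the worst case, the coefficients remain useful. For $|R|\le1$, Lemma 1 and the parallelogram law give
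$$\mathbb V[\hat\nabla^U]+\mathbb V[2\hat\nabla^{\rm REINF}-\hat\nabla^U]\preccurlyeq4F.$$
When COCOA is close to the ceiling of $4F$, the unbiased estimator $2\hat\nabla^{\rm REINF}-\hat\nabla^U$ is thus close to noiseless. Methods that mix hindsight and Monte Carlo estimates, in the spirit of [6], may gain from allowing negative weights.

We have not treated learned coefficients or state-dependent baselines. The games in Theorem 5 have long horizons and many actions, and we give no bounds on their size. The optimal constant in Proposition 6 remains open.

**Concluding remarks.** Over a whole episode, the information order on encodings does not order their variances. What remains in win/lose games is a ceiling, equal to $c_T$ at horizon $T$, and below its limit of four every profile is possible.

# Supplementary Materials

## A Related work

The closest result is Theorem 3 of Meulemans et al. [1]. Young [5] and Zhang et al. [6] noticed that the HCA advantage estimate for one decision can be noisier than the Monte Carlo estimate. Young's example relies on several rewards that cancel, and his remedy has a guarantee for each advantage estimate separately. Ramesh et al. [7] identify excess variance in the way COCOA treats immediate rewards. Neither mechanism is present in Theorems 2, 4 and 5, where a single reward arrives after the last decision.

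Ma and Bacon [19] connect HCA to conditional Monte Carlo. Liu et al. [8] show that conditioning the terms of a sum on different information can increase its variance, with two-step counterexamples for importance sampling. Min et al. [9] and Pan et al. [10] compare covariances of individual gradient terms and point out that their comparisons do not cover the sum. Zhao et al. [11] show that an exact action-value control variate can be far from optimal when parameters are shared. That covariances across time can matter is thus known. We are not aware of earlier work giving the systematic reversal, the finite-horizon constant or the set of attainable profiles.

Our proofs use the theory of enlargement of filtrations, in which $C^U$ is the compensator, or integrated information drift, of $M$ [16]. The bound $\|C^U\|\le2\|M\|$ is classical there, and Jeulin and Yor [14] relate it to Hardy's inequality through the Brownian bridge. The transformation in Step 2 of App. B.5 is a known noncanonical representation of Brownian motion; see [17]. Step 1 uses the standard approximate eigenvectors of a non-surjective isometry. Reading a finite-length constant off the escape time of a recursion follows de Bruijn's treatment of Carleman's inequality [18].

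## B Proofs for Section 3

### B.1 Proofs of Lemma 1, Theorem 2 and Corollary 3

*Proof of Lemma 1.* Since $\sum_a\nabla_\theta\pi(a\mid s)=0$,
$$\sum_a\nabla_\theta\pi(a\mid S_t)\,w(S_t,a,U)=\mathbb E[\psi_t\mid S_t,U].$$
By the Markov property, $(A_t,U)$ is independent of $\mathcal F_t$ given $S_t$. So $A_t$ has the same conditional law given $(S_t,U)$ as given $\mathcal G_t$, and $v^\top\hat\nabla^U=RC^U$.

The terms $\phi_t-\mathbb E[\phi_t\mid\mathcal G_t]$ of $N^U$ are martingale differences for $(\mathcal G_t)$. They remain so after multiplication by the $\mathcal G_0$-measurable variable $R$. They are therefore centered given $U$ and mutually orthogonal, with or without this factor. Each has norm at most $\|\phi_t\|$, and $\|M\|^2=\sum_t\|\phi_t\|^2$. The remaining claims follow. ∎

*Proof of Theorem 2.* Deterministic transitions give $Q^\pi(S_t,A_t)=V^\pi(S_{t+1})$, where $V^\pi(S_T)=R$. Thus $\phi_t=V^\pi(S_{t+1})-V^\pi(S_t)$ and $M=R-V^\pi(s_0)$.

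So $RM$ is a function of $U$, while $\mathbb E[RN^U\mid U]=0$. Hence
$$\mathbb V[RM-RN^U]=\mathbb V[RM]+\|RN^U\|^2,$$
which is (2) by Lemma 1. If $U\le U'$, the law of total variance given $(S_t,U)$ shows that each summand in (2) is at least as large for $U$ as for $U'$. ∎

*Proof of Corollary 3.* Suppose the matrix inequality holds. By (2), $Q^\pi(S_t,A_t)$ is a function of $(S_t,R)$. Two actions at the same state that can lead to the same reward thus have the same value.

If an action has $|Q^\pi(s,a)|<1$, it can lead to both rewards, so all actions at $s$ have the same value. At a consequential state, every action therefore has value $\pm1$. The reward is then settled, and no later state is consequential.

Conversely, at a non-consequential state, $A_t$ and $R$ are conditionally independent, since the law of $R$ is determined by its mean. The corresponding term of $C^R$ vanishes. If at most one term is nonzero on each trajectory, then for every $v$,
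$$\|C^R\|^2=\sum\nolimits_t\|\mathbb E[\phi_t\mid\mathcal G_t]\|^2\le\|M\|^2.$$
As $R^2=1$ and both estimators have the same mean, this is the matrix inequality. ∎

### B.2 Proof of Theorem 4(i)

For $\rho\in[0,1]$, write $\bar\rho=\sqrt{1-\rho^2}$. We begin with two lemmas about $\Phi_c$.

**Lemma 7.** *For $1\le k<c\le4$,*
$$\Phi_c(k)=\max_{\rho\in[0,1],\ \epsilon\ge0}\big[\rho^2+k(\bar\rho+\rho\epsilon)^2-c\epsilon^2\big],\tag{4}$$
*and the maximum is attained with $\rho<1$. The constant $c_T$ exists, is less than 4, and is the unique $c$ with $k_1,\dots,k_{T-1}<c=k_T$.*

*Proof.* Put $y=c-k\rho^2\in[c-k,c]$. Maximizing the quadratic in $\epsilon$ gives
$$\rho^2+\frac{ck\bar\rho^2}{y}=c+\frac ck-\frac yk-\frac{c(c-k)}y.$$
Over $y>0$, this is largest at $y_*=\sqrt{ck(c-k)}$, where it equals $\Phi_c(k)$. We have $y_*>c-k$ because $ck>c-k$. We have $y_*\le c$ because $k(c-k)\le c^2/4\le c$. This proves the first statement.

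The map $\Phi_c$ is increasing and $\Phi_4(2)=2$, so $c=4$ gives $k_n\le2$ for all $n$. The set of admissible $c$ in Definition 3 is therefore nonempty. It is closed by continuity, so $c_T$ exists.

At $c=c_T$, we have $k_n<c$ for $n<T$, because $\Phi_c(c)=c+1$. If also $k_T<c$, then $c>1$ and a slightly smaller $c$ would be admissible. So $k_T=c_T$, which also rules out $c_T=4$.

Finally, (4) shows that $\Phi_c(k)$ is nonincreasing in $c$. For $c>c_T$, induction gives $k_T(c)\le k_T(c_T)<c$, which proves uniqueness. ∎

**Lemma 8.** *Let $P$ be an orthogonal projection in a real Hilbert space, let $z\perp e$, and let $1\le k<c\le4$. Then*
$$\|Pz\|^2+k\|(I-P)(z+e)\|^2\le\Phi_c(k)\|z\|^2+c\|e\|^2.$$

*Proof.* The claim is immediate if $z=0$ or $(I-P)(z+e)=0$. Otherwise, scale so that $\|z\|=1$. Let $q$ be the unit vector along $(I-P)(z+e)$, and define $\rho$ by $\bar\rho=|\langle q,z\rangle|$.

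Since $q$ lies in the range of $I-P$, we have $\bar\rho\le\|(I-P)z\|$, and hence $\|Pz\|\le\rho$. Since $z\perp e$, Bessel's inequality gives $|\langle q,e\rangle|\le\rho\|e\|$. Therefore
$$\|(I-P)(z+e)\|=\langle q,z+e\rangle\le\bar\rho+\rho\|e\|.$$
Now apply (4) with $\epsilon=\|e\|$. ∎

The next inequality holds for arbitrary enlargements. App. B.3 shows that its constant is optimal.

**Proposition 9.** *Let $\mathcal F_t\subseteq\mathcal G_t$ be two filtrations. For $0\le t<T$, let $\phi_t\in L^2$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[\phi_t\mid\mathcal F_t]=0$. Then*
$$\Big\|\sum_{t<T}\mathbb E[\phi_t\mid\mathcal G_t]\Big\|^2\le c_T\Big\|\sum_{t<T}\phi_t\Big\|^2.$$

*Proof.* Call the two sums $C$ and $M$, and take $c=c_T$. For $Y\in L^2$, put
$$Y_t=\mathbb E[Y\mid\mathcal G_t],\quad z_t=Y_t-\mathbb E[Y\mid\mathcal F_t],\quad e_t=Y_{t+1}-Y_t,\quad P_t=\mathbb E[\,\cdot\mid\mathcal F_{t+1}].$$
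Then $z_t\perp e_t$, since $z_t$ is $\mathcal G_t$-measurable, and $z_{t+1}=(I-P_t)(z_t+e_t)$. For $t\le T-2$, Lemma 8 gives
$$\|P_tz_t\|^2+k_{T-t-1}\|z_{t+1}\|^2\le k_{T-t}\|z_t\|^2+c\|e_t\|^2.$$
Also $\|P_{T-1}z_{T-1}\|^2\le k_1\|z_{T-1}\|^2$. Summing, and using $k_T=c$ and $\|z_0\|\le\|Y_0\|$, we obtain
$$\sum_{t<T}\|P_tz_t\|^2\le c\Big(\|Y_0\|^2+\sum_{t\le T-2}\|e_t\|^2\Big)\le c\|Y\|^2.$$
The assumptions on $\phi_t$ and the Cauchy–Schwarz inequality now give
$$\langle Y,C\rangle=\sum_t\langle Y_t,\phi_t\rangle=\sum_t\langle P_tz_t,\phi_t\rangle\le\sqrt c\,\|Y\|\,\|M\|.$$
Take $Y=C$. ∎

For $|R|\le1$, we conclude that $\|RC^U\|^2\le c_T\,v^\top Fv$ for every $v$. In a win/lose game, REINFORCE has second moment $F$ and the same mean as COCOA, which gives (3). ∎

### B.3 Proof of Theorem 4(ii)

Take $c=c_T$. For $t\le T-2$, let $(\rho_t,\epsilon_t)$ attain the maximum in (4) for $k=k_{T-t-1}$, with $\rho_t<1$. Put $\rho_{T-1}=1$, $\zeta_0=1$ and $\zeta_{t+1}=(\bar\rho_t+\rho_t\epsilon_t)\zeta_t$. Multiplying (4) by $\zeta_t^2$ and summing over $t$ gives
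$$\sum_{t<T}\rho_t^2\zeta_t^2=c\Big(1+\sum_{t\le T-2}\epsilon_t^2\zeta_t^2\Big).\tag{5}$$

**The game.** The actions are $A_t\in\{0,1\}$ and the state is $(t,p_t)$, where
$$p_0=\tfrac12,\qquad p_{t+1}=p_t+\rho_t(A_t-p_t),\qquad R=2p_T-1.$$
We have $0<p_t<1$ for $t<T$, and $p_T=A_{T-1}$. The policy chooses action 1 with log-odds $\log\frac{p_t}{1-p_t}+\theta m_t$, for constants $m_t$ fixed below. We work at $\theta=0$, where $(p_t)$ is a martingale and the score is $m_t(A_t-p_t)$.

Let $d_t^2=\mathbb E[p_t(1-p_t)]$, so that $d_{t+1}=\bar\rho_td_t$. For $t<T$, define
$$\xi_t=(A_t-p_t)/d_t,\qquad X_t=(p_T-p_t)/d_t.$$
The $\xi_t$ are orthonormal. We have $X_{T-1}=\xi_{T-1}$, and $X_t=\rho_t\xi_t+\bar\rho_tX_{t+1}$ for $t\le T-2$.

**The hindsight terms.** Take $U=R$. Given $\mathcal F_t$, the variable $p_T$ takes two values, so conditioning on it is linear regression. Its conditional variance is $p_t(1-p_t)$, and its conditional covariance with $A_t$ is $\rho_tp_t(1-p_t)$. Hence $\mathbb E[\xi_t\mid\mathcal G_t]=\rho_tX_t$. Choosing $m_t=\rho_t\zeta_t/d_t$ gives
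$$M=\sum_t\rho_t\zeta_t\xi_t,\qquad C^R=\sum_t\rho_t^2\zeta_tX_t.$$

**The lower bound.** For $t\le T-2$, let $\nu_t=-\bar\rho_t\xi_t+\rho_tX_{t+1}$. The pair $(X_t,\nu_t)$ is a rotation of $(\xi_t,X_{t+1})$. By backward induction, $X_t,\nu_t,\dots,\nu_{T-2}$ is an orthonormal basis of the span of $\xi_t,\dots,\xi_{T-1}$. Moreover, $X_{t+1}=\bar\rho_tX_t+\rho_t\nu_t$.

Put $Y=X_0+\sum_{t\le T-2}\epsilon_t\zeta_t\nu_t$. Forward induction gives $\langle Y,X_t\rangle=\zeta_t$. With (5), this yields
$$\langle Y,C^R\rangle=\|M\|^2=c\|Y\|^2>0.$$
By Cauchy–Schwarz, $\|C^R\|^2\ge c\|M\|^2$, and Proposition 9 forces equality.

Writing $g$ for the true gradient, we get $\mathbb V[\hat\nabla^R]=cF-g^2$ and $\mathbb V[\hat\nabla^{\rm REINF}]=F-g^2$. Both claims follow. ∎

### B.4 Proof of Theorem 4(iii)

For $c=1$, $4/3$ and $25/16$, the sequence $(k_n)$ is $(1)$, $(1,4/3)$ and $(1,5/4,25/16)$ respectively. Lemma 7 then gives the three values and $c_T<4$.

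For the asymptotics, let $c=c_T$, $b=\sqrt c/2$ and $\eta=1-b^2>0$. Put $x_0=-b$, and $x_n=b-\sqrt{c/k_n-1}$ for $1\le n\le T$. Then $x_n\in[-b,b)$ for $n<T$, and $x_T=b$. The recursion becomes $x_{n+1}=f(x_n)$, where
$$f(x)=b-\sqrt{\frac{4b^2}{1+(b+x)^2}-1}.$$
This function is increasing on $x\ge-b$ wherever it is defined. From the identity
$$\big(1+(b-x)^2\big)\big(1+(b+x)^2\big)=4b^2+(\eta+x^2)^2,$$
subtract the relation $(1+(b-f(x))^2)(1+(b+x)^2)=4b^2$. This gives
$$f(x)-x=\frac{(\eta+x^2)^2}{D(x)},\qquad D(x)=\big(2b-x-f(x)\big)\big(1+(b+x)^2\big).\tag{6}$$

For $n<T$, we have $0<D(x_n)\le20$, and the steps $x_{n+1}-x_n$ sum to at most 2. Hence $T\eta^2\le40$, so $\eta\to0$. In the same way, at most $40\delta^{-4}$ indices $n<T$ have $|x_n|\ge\delta$.

Fix a small $\delta>0$, and take $T$ so large that $\eta\le\delta^2$. For $|x|\le\delta$, the value $f(x)$ is defined and $D(x)\ge b-\delta\ge1/2$. Thus
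$$0<f(x)-x\le2(\eta+x^2)^2\le8\delta^4.$$
It follows that $D(x)=4+O(\delta)$, and that $\eta+y^2=(1+O(\delta))(\eta+x^2)$ for $y\in[x,f(x)]$. The implied constants are absolute. By (6),
$$\int_x^{f(x)}\frac{4\,dy}{(\eta+y^2)^2}=1+O(\delta).$$

The intervals $[x_n,x_{n+1}]$ with $|x_n|<\delta$ are consecutive. They cover $[-\delta/2,\delta/2]$, because the first $x_n$ above $-\delta$ is at most $f(-\delta)\le-\delta/2$. As $\eta\to0$, the integral of $4(\eta+y^2)^{-2}$ over any interval containing $[-\delta/2,\delta/2]$ is $(1+o(1))\,2\pi\eta^{-3/2}$. Therefore
$$T=(1+O(\delta)+o(1))\,2\pi\eta^{-3/2}+O(\delta^{-4}).$$
Letting $T\to\infty$ and then $\delta\to0$ gives $\eta\sim(2\pi/T)^{2/3}$. Finally, $c_T=4-4\eta$. ∎

### B.5 Proof of Theorem 5

The last sentence of the theorem follows from Theorem 4.

In a win/lose game with one parameter, $F=\|M\|^2$, the gradient is $\langle R,M\rangle$, and the second moment of $\hat\nabla^U$ is $\|C^U\|^2$. Since we may rescale $\theta$, it suffices to find games in which
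$$\big(\|M\|^2,\ \langle R,M\rangle,\ \|C^{U_0}\|^2,\dots,\|C^{U_K}\|^2\big)\tag{7}$$
is arbitrarily close to $(1,0,y_0,\dots,y_K)$.

Our terminal states will be tuples $(R,Z_1,\dots,Z_K)$ with integer labels $Z_j$, and we take $U_j=(R,Z_1,\dots,Z_j)$. An initial chance move can select one of finitely many such games, with the choice recorded in the non-terminal states. This averages the vectors (7). It is therefore enough to treat the vertices of the cube, which we write as $y_j=(1-\chi_j)^2$ with $\chi_j\in\{-1,1\}$.

Fix $\delta>0$. We build a continuous model in which the $j$-th hindsight martingale is within $\delta$ of $\chi_jM$, and then discretize it. All filtrations are completed.

**Step 1: the reward.** Let $W$ be a Brownian motion on $[0,\infty)$ with filtration $(\mathcal F_t)$. Put $R=\operatorname{sign}W_1$ and $\mathcal G^0_t=\mathcal F_t\vee\sigma(R)$.

We use the following standard result [15, 16]. If a Brownian filtration is initially enlarged by a finite-valued $\mathcal F_1$-measurable variable, then $W_t=B_t+\int_0^t\beta_s\,ds$, where $B$ is a Brownian motion and $\beta$ is progressive in the enlarged filtration. Moreover, $\frac12\mathbb E\int_0^\infty\beta_s^2\,ds$ equals the Shannon entropy of the variable, and so is finite. Write $B^0,\beta^0$ for the processes obtained from $R$.

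By Itô's representation theorem, the map
$$J:\int_0^\infty m\,dW\longmapsto\int_0^\infty m\,dB^0$$
is an isometry of the centered variables in $L^2(\mathcal F_\infty)$ into themselves. Its range is orthogonal to $R$, because $R$ is $\mathcal G^0_0$-measurable. Hence $R,JR,J^2R,\dots$ are orthonormal. The unit vector $M_n=n^{-1/2}\sum_{i<n}\chi_0^{\,i}J^iR$ thus satisfies
$$\|JM_n-\chi_0M_n\|=\sqrt{2/n},\qquad\langle R,M_n\rangle=n^{-1/2}.$$

Take $n$ large and approximate the integrand of $M_n$. We obtain a bounded $(\mathcal F_t)$-predictable step process $m$, with dyadic jump times and vanishing after an integer time $L$, for which $M=\int m\,dW$ and $N^0=\int m\,dB^0$ satisfy
$$\|M\|=1,\qquad|\langle R,M\rangle|<\delta,\qquad\|N^0-\chi_0M\|<\delta.$$

**Step 2: refinements that flip the sign.** Let $B$ be a Brownian motion in a filtration $(\mathcal G_t)$. For $\lambda>0$, define
$$X_t=\int_t^\infty e^{-\lambda(s-t)}dB_s,\qquad B'_t=B_t-2\lambda\int_0^tX_s\,ds,\qquad\mathcal G'_t=\mathcal G_t\vee\sigma(X_0).$$
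Since $X_t=e^{\lambda t}(X_0-\int_0^te^{-\lambda s}dB_s)$, we have $\mathcal G'_t=\mathcal G_t\vee\sigma(X_t)$, and $X$ and $B'$ are adapted to $(\mathcal G'_t)$.

The pair $(B'_{t+h}-B'_t,\,X_t)$ is centered Gaussian and independent of $\mathcal G_t$. Its covariance is
$$\frac{1-e^{-\lambda h}}\lambda-2\lambda\int_0^h\frac{e^{-\lambda s}}{2\lambda}\,ds=0.$$
Thus $B'$ is a continuous $(\mathcal G'_t)$-martingale with quadratic variation $t$, and hence a Brownian motion.

Furthermore, $X_t-X_0=\lambda\int_0^tX_s\,ds-B_t$, so
$$B'_t=-B_t-2(X_t-X_0),\qquad\|X_t\|^2=1/(2\lambda).$$
As $m$ is a fixed bounded step process, $\int m\,dB'\to-\int m\,dB$ in $L^2$ when $\lambda\to\infty$.

Now proceed through $j=1,\dots,K$. If $\chi_j=\chi_{j-1}$, put $Y_j=0$ and $B^j=B^{j-1}$. Otherwise, apply this construction to $B^{j-1}$ and $(\mathcal G^{j-1}_t)$ with a large $\lambda$, and put $Y_j=X_0$ and $B^j=B'$. In both cases, let
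$$\mathcal G^j_t=\mathcal F_t\vee\sigma(R,Y_1,\dots,Y_j).$$
Then $W_t=B^j_t+\int_0^t\beta^j_s\,ds$, where $B^j$ is a $(\mathcal G^j_t)$-Brownian motion and $\beta^j$ is progressive with $\mathbb E\int_0^L(\beta^j_s)^2ds<\infty$.

If each $\lambda$ is large enough, $N^j=\int m\,dB^j$ satisfies $\|N^j-\chi_jM\|<\delta$. Consequently,
$$C^j:=M-N^j=\int_0^Lm_s\beta^j_s\,ds\qquad\text{satisfies}\qquad\big|\,\|C^j\|-(1-\chi_j)\big|<\delta.$$

**Step 3: discrete time.** Take a dyadic grid $(t_i)$ on $[0,L]$ containing the jump times of $m$. Let $\phi_i=\int_{t_i}^{t_{i+1}}m\,dW$, so that $\sum_i\phi_i=M$. Since $B^j$ is a $(\mathcal G^j_t)$-martingale,
$$\sum_i\mathbb E[\phi_i\mid\mathcal G^j_{t_i}]=\sum_i\mathbb E\Big[\int_{t_i}^{t_{i+1}}m\beta^j\,ds\;\Big|\;\mathcal G^j_{t_i}\Big]=\int_0^L\Pi(m\beta^j)\,ds.$$
Here $\Pi$ is the orthogonal projection in $L^2([0,L]\times\Omega)$ onto the processes that are constant in time and $\mathcal G^j_{t_i}$-measurable on each $(t_i,t_{i+1}]$.

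These subspaces increase as the grid is refined, and their union is dense among the square-integrable progressive processes. The displayed sum therefore converges to $C^j$ in $L^2$. Fix a grid on which the error is below $\delta$ for every $j$.

**Step 4: finite states and actions.** The path segments $(W_t-W_{t_i})_{t_i\le t\le t_{i+1}}$ are independent. Choose increasing sequences of finite partitions that generate the Borel sets of the path space and of $\mathbb R$. At level $\ell$, let $A_i$ be the cell containing the $i$-th segment, and let $Z_j$ be the index of the cell containing $Y_j$. Discard null cells, and put
$$\phi_i^\ell=\mathbb E[\phi_i\mid A_0,\dots,A_i].$$
This variable is centered given $A_0,\dots,A_{i-1}$.

Define a finite game whose non-terminal states are the action histories, with policy
$$\pi_\theta(a\mid a_0,\dots,a_{i-1})\propto\mathbb P(A_i=a)\exp\big(\theta\,\phi_i^\ell(a_0,\dots,a_{i-1},a)\big).$$
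After the last action, the terminal state is drawn from the conditional law of $(R,Z_1,\dots,Z_K)$ given all the actions. At $\theta=0$, the game reproduces the joint law of these variables, and its scores are the $\phi_i^\ell$.

Martingale convergence and the contractivity of conditional expectation give, in $L^2$ as $\ell\to\infty$,
$$\phi_i^\ell\to\phi_i,\qquad\mathbb E[\phi_i^\ell\mid A_0,\dots,A_{i-1},U_j]\to\mathbb E[\phi_i\mid\mathcal G^j_{t_i}].$$
There are finitely many pairs $(i,j)$. For large $\ell$, the vector (7) of this game is thus within $O(\delta)$ of its target. Since $\delta$ was arbitrary, the theorem follows. ∎

### B.6 Proof of Proposition 6

In the setting of [1], the agent reaches a zero-reward absorbing state with probability one, and no decision is made there. As the state space is finite, the absorption time has geometric tails. This justifies the rearrangements below. Define
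$$O(u,s,a)=\sum_{k\ge1}p^\pi(U_k=u\mid S_0=s,A_0=a),\qquad O(u,s)=\sum_a\pi(a\mid s)O(u,s,a).$$
The hindsight distribution is $h(a\mid s,u)=\pi(a\mid s)O(u,s,a)/O(u,s)$, and we set $h=\pi$ when $O(u,s)=0$.

Full predictivity means that the law of $R_k$ given $(S_0,A_0,U_k)$ depends only on the value $u$ of $U_k$. Let $\bar r(u)$ be the mean of $|R_k|$ under this law. Outcomes with $\bar r(u)=0$ contribute nothing and are omitted. For the others, $O(u,s,a)\le1/\bar r(u)$ is finite.

Fix $v$, and let
$$\phi(s,a)=v^\top\nabla_\theta\log\pi(a\mid s),\qquad n_t(u)=\phi_t-\sum_ah(a\mid S_t,u)\,\phi(S_t,a).$$
After exchanging sums, the estimators of [1] read
$$v^\top\hat\nabla^{\rm REINF}=\sum_kR_k\sum_{t\le k}\phi_t,\qquad v^\top\hat\nabla^U=v^\top\hat\nabla^{\rm REINF}-\Delta,\qquad\Delta=\sum_kR_k\sum_{t<k}n_t(U_k).$$

Put $\Lambda_t(u)=\sum_{k>t}|R_k|\mathbf 1\{U_k=u\}$. Since $\sum_k|R_k|\le1$, Cauchy–Schwarz gives
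$$\Delta^2\le\sum_k|R_k|\Big(\sum_{t<k}n_t(U_k)\Big)^2=\sum_{u,t}\Lambda_t(u)\,n_t(u)\Big(n_t(u)+2\sum_{t'<t}n_{t'}(u)\Big).\tag{8}$$
For any function $q$, the Markov property and full predictivity give
$$\mathbb E[\Lambda_t(u)\,q(S_t,A_t)\mid\mathcal F_t]=\bar r(u)\,O(u,S_t)\sum_ah(a\mid S_t,u)\,q(S_t,a).$$
The variable $n_t(u)$ is $\phi_t$ centered under $h(\cdot\mid S_t,u)$. The cross terms in (8) therefore have mean zero, and $\mathbb E[\Lambda_t(u)n_t(u)^2]\le\mathbb E[\Lambda_t(u)\phi_t^2]$. Using $\sum_u\Lambda_t(u)\le1$, we obtain $\|\Delta\|^2\le v^\top Fv$, which is the first claim.

Finally, $|v^\top\hat\nabla^{\rm REINF}|\le\sup_k|\sum_{t\le k}\phi_t|$. By Doob's $L^2$ inequality, the right side has norm at most $2\sqrt{v^\top Fv}$. The triangle inequality gives $\|v^\top\hat\nabla^U\|\le3\sqrt{v^\top Fv}$, which proves the second claim. ∎
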